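# Non-Elementary Settling Times of Stochastic Linear Systems with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much the optimal stabilizing rate $\rho^*$ of Jia, Ni and Wang reveals about $V_k(x)$, the least mean-square energy at time $k$ when the control may be designed for that horizon. If their nonlinear matrix eigenvalue problem has a positive-definite solution, then $V_k(x)$ is comparable to $(\rho^*)^{2k}|x|^2$. We show that without such a solution this estimate can break down on a non-elementary time scale, even when their certified gap closes.

For every $r$, we construct a system with one scalar noise, $O(r)$ states, coefficients in $\{0,\pm\frac14,\pm1,\pm2\}$ and $\rho^*=1$. It has an initial state whose energy can be made arbitrarily small, yet no control halves that energy in fewer steps than a tower of twos of height $r$. We also realize every product of integer powers of $k,\log k,\log\log k,\dots$ as the order of $V_k(x)$. Finally, we give systems on which normalized value iteration certifies the rate to accuracy $\varepsilon$ in a number of steps polynomial in $1/\varepsilon$ when suitably regularized, but $r$-fold exponential in $1/\varepsilon$ when not.

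## 1 Introduction

A quantitative theory of stabilization should say how long it takes to bring a state close to the origin. For linear systems this question is usually answered through an exponential rate. Systems with multiplicative noise have a classical stabilizability theory based on Riccati equations (Wonham, 1967), and a theory of their fastest rate has appeared recently.

Following the treatment of switched systems by Hu et al. (2017), Jia et al. (2025) introduced the optimal mean-square stabilizing rate $\rho^*$. They linked it to an eigenvalue problem $\Phi(P)=\gamma P$ for a Riccati map $\Phi$. A positive-definite solution determines the least achievable energy at every horizon, up to constant factors. When no such solution exists, their Regularized Normalized Value Iteration (RNVI) still gives lower and upper bounds on the rate. One may then hope that, if these bounds meet, the energy estimate survives up to a simple correction such as a power of $k$.

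The classical cases support this hope. Without inputs, the energy is a linear recurrence sequence. Without noise, the least energy is eventually the squared distance from $A^kx$ to the reachable subspace. In both cases it is an exponential polynomial in $k$, so it can tend to zero only exponentially fast. Sun et al. (2026) prove the corresponding fact for uncontrolled stochastic differential equations. They also show that one constant gain stabilizes every $L^2$-stabilizable initial state of a controlled equation. Optimal prefactors for deterministic systems are studied by Quan and Wang (2026), and Tsiamis et al. (2022) exhibit Riccati solutions that are exponentially large in the dimension. To our knowledge, neither iterated-logarithmic energies nor non-elementary horizons have been found in linear-quadratic control with constant coefficients.

We show that both occur once control and multiplicative noise are combined. The contributions are as follows.

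1. **A tower lower bound of linear height.** There are systems with $\rho^*=1$, a closing certified gap and coefficients from a fixed finite set, for which the time needed to halve the energy of a given state is finite but at least a tower of height $\Omega(n)$ (Theorem 3).

2. **Realization of the logarithmic scale.** For a class of chain systems with $0$–$1$ coefficients, we determine all possible orders of the least energy (Theorem 1). Placing the inputs according to the Thue–Morse sequence gives the reciprocal of an $r$-fold logarithm with $2^r+1$ states, which is optimal in that class.

3. **The cost of removing the regularization.** On some systems the unregularized iteration closes the certified gap, but only at an iterated-logarithmic speed, whereas RNVI needs polynomially many steps (Theorem 2).

The examples are specially constructed, and we claim nothing about typical systems. Iterated logarithms are easy to generate by rational recursions that multiply their variables. The difficulty is that $\Phi$ is order-preserving and homogeneous of degree one, so it cannot multiply two energies. Our tools are parallel sums and two-port forms from network theory (Anderson and Duffin, 1969), together with the nonexpansiveness of such maps in Thompson's metric (Lemmens and Nussbaum, 2012; for stochastic Riccati equations, Gaubert and Qu, 2014).

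Section 2 states the problem, and Section 3 gives a criterion for the certified gap to close. Sections 4 and 5 treat chain systems and the tower bound. Section 6 works out two small examples, and Section 7 concludes. Appendix A contains the main construction.

**Notations.** A symmetric matrix $P$ is identified with the form $P(x)=x^\top Px$, and $\preceq$ is the semidefinite order. For $P,Q\succ0$, the parallel sum is $P:Q=(P^{-1}+Q^{-1})^{-1}$, so that $(P:Q)(x)=\min_w\{P(w)+Q(x-w)\}$. Thompson's distance $d_T(P,Q)$ is the least $t$ with $e^{-t}Q\preceq P\preceq e^tQ$. We put $\log_{(0)}k=k$ and $\log_{(j+1)}k=\log\log_{(j)}k$, as well as $\operatorname{tow}(1)=2$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. The relation $f\sim g$ means $f/g\to1$. The relation $f\asymp g$ means that $f/g$ eventually lies between positive constants, which may depend on the system.

## 2 Problem Formulation

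Consider
$$
x_{k+1}=(A+\bar A\omega_k)x_k+(B+\bar B\omega_k)u_k,\qquad x_k\in\mathbb R^n, \tag{1}
$$
where the $\omega_k$ are independent standard Gaussian scalars. A control is admissible if each $u_k$ is square integrable and is a function of $x_0,\omega_0,\dots,\omega_{k-1}$. All systems below satisfy the standing assumption of Jia et al. (2025).

**Assumption 1.** The matrix $[B^\top\ \bar B^\top]^\top$ has full column rank.

The rate $\rho^*$ is the infimum of the $\rho>0$ for which some policy and some $\kappa$ give $\mathbb E|x_k|^2\le\kappa\rho^{2k}\mathbb E|x_0|^2$ for all $k$ and $x_0$. Restricting to possibly time-varying state feedback defines $\rho^*_{\rm fb}\ge\rho^*$. The Riccati map is
$$
\Phi(P)(x)=\min_u\{P(Ax+Bu)+P(\bar Ax+\bar Bu)\},\qquad P\succeq0. \tag{2}
$$
It preserves order and is positively homogeneous.

**Definition 1.** For a deterministic initial state $x$, the *least energy* and the *settling time* are
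$$
V_k(x)=\inf_u\mathbb E|x_k|^2,\qquad T(x,\varepsilon)=\inf\{k:V_k(x)\le\varepsilon|x|^2\}.
$$

Dynamic programming gives $V_k=\Phi^k(I)$, and the infimum is attained by time-varying linear feedback. The minimizing control may depend on the horizon. A lower bound on $T$ therefore applies to every admissible control, including nonlinear controls with memory.

Suppose that $\Phi(P)=\gamma P$ with $P\succ0$ and $\gamma>0$. Theorem 1 of Jia et al. (2025) and its proof give $(\rho^*_{\rm fb})^2=\gamma$ and
$$
\frac{\lambda_{\min}(P)}{\lambda_{\max}(P)}\gamma^k|x|^2\le V_k(x)\le\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}\gamma^k|x|^2. \tag{3}
$$

For general $P\succ0$, let $L(P)$ and $U(P)$ be the smallest and largest eigenvalues of $P^{-1/2}\Phi(P)P^{-1/2}$. They satisfy $L(P)\le(\rho^*_{\rm fb})^2\le U(P)$. RNVI iterates the map
$$
P\longmapsto \frac{Y_\tau(P)}{\operatorname{Tr}Y_\tau(P)},\qquad Y_\tau(P)=(1-\tau)\Phi(P)+\frac\tau nI. \tag{4}
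$$
By Theorems 3 and 5 of Jia et al. (2025), this map has a fixed point $P^{(\tau)}\succ0$ for every $\tau\in(0,1)$, and
$$
L(P^{(\tau)})\le(\rho^*_{\rm fb})^2\le U_\tau:=\frac{\operatorname{Tr}Y_\tau(P^{(\tau)})}{1-\tau}.
$$
The certified gap is $\Delta_\tau=U_\tau-L(P^{(\tau)})$.

**Problem (ST).** Suppose that $\rho^*=1$ and $\Delta_\tau\to0$ as $\tau\to0$. Which orders can $V_k(x)$ have, and how large can a finite settling time be?

**Remark.** The value $\rho^*=1$ is a normalization. Multiplying all four matrices by $\rho>0$ multiplies the rate by $\rho$ and $V_k$ by $\rho^{2k}$. Our results on $V_k$ thus describe $V_k/(\rho^*)^{2k}$ at any positive rate, including rates below one.

## 3 Certified Bounds for Critical Systems

This section shows that RNVI succeeds on all of our examples. They share the following property.

**Definition 2.** System (1) is *critical* if there is a constant $C$ such that $(k+2)^{-C}I\preceq\Phi^k(I)\preceq(k+2)^CI$ for all $k$.

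**Proposition 1.** *For a critical system, the following statements hold, with constants depending on the system.*

*i) $\rho^*=\rho^*_{\rm fb}=1$.*

*ii) $\Delta_\tau=O(\tau^c)$ as $\tau\to0$, for some $c>0$.*

*iii) For a suitable $\tau=\tau(\varepsilon)$, iteration (4) started at $I/n$ reaches $U(P)-L(P)\le\varepsilon$ in a number of steps polynomial in $1/\varepsilon$.*

*Proof.* The lower bound in Definition 2 gives $\rho^*\ge1$. Repeating the optimal $N$-step feedback gives $(\rho^*_{\rm fb})^{2N}\le\|\Phi^N(I)\|$. Letting $N\to\infty$ proves i).

We next use a standard argument from concave Perron–Frobenius theory (cf. Krause, 1986). Choose $C_0>0$ with $\Phi(Q)\preceq C_0I$ for all $Q\succ0$ of trace one. Put
$$
\vartheta=\frac{(1-\tau)C_0}{(1-\tau)C_0+\tau/n},
$$
so that $(1-\tau)\Phi(Q)\preceq\vartheta Y_\tau(Q)$. If $P,Q\succ0$ have trace one and $\alpha Q\preceq P\preceq\beta Q$ with $\alpha>0$, then $\alpha\le1\le\beta$ and
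$$
(1-\vartheta(1-\alpha))Y_\tau(Q)\preceq Y_\tau(P)\preceq(1+\vartheta(\beta-1))Y_\tau(Q).
$$
Each iteration therefore multiplies the least possible value of $\beta/\alpha-1$ by at most $\vartheta$. In particular, $P^{(\tau)}$ is unique.

Put $X_\tau=n(1-\tau)P^{(\tau)}/\tau$. Then
$$
U_\tau X_\tau=\Phi(X_\tau)+I,\qquad \Delta_\tau=\|X_\tau^{-1}\|, \tag{5}
$$
and $\operatorname{Tr}X_\tau\to\infty$ as $\tau\to0$. Given $\eta>0$, choose $N$ with $\|\Phi^N(I)\|\le\frac12(1+\eta)^N$. Applying (5) along the optimal $N$-step trajectories, and using $U_\tau\ge1$, gives
$$
\|X_\tau\|\le C_N+U_\tau^{-N}\|\Phi^N(I)\|\,\|X_\tau\|
$$
with $C_N$ independent of $\tau$. Thus $U_\tau\ge1+\eta$ forces $\|X_\tau\|\le2C_N$. It follows that $U_\tau\to1$.

Suppose that $\Delta_\tau\not\to0$. Since $X_\tau^{-1}\preceq U_\tau I$, along some sequence $\tau\to0$ we have $X_\tau^{-1}\to H$ with $0\ne H\preceq I$. A similar limit is used by Sun et al. (2026). Define
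$$
f(x)=\sup_z\{2z^\top x-H(z)\}.
$$
This function is a quadratic form on $\operatorname{Im}H$, is infinite elsewhere, and satisfies $f(x)\ge|x|^2$. Moreover, $y_\tau\to y$ implies $\liminf X_\tau(y_\tau)\ge f(y)$.

For $x=Hz$, take $x_\tau=X_\tau^{-1}z$. Then $x_\tau\to x$ and $X_\tau(x_\tau)\to f(x)$. The inputs attaining $\Phi(X_\tau)(x_\tau)$ are bounded, by Assumption 1 and $X_\tau\succeq I/U_\tau$. A limit point $u$ of these inputs satisfies
$$
f(Ax+Bu)+f(\bar Ax+\bar Bu)\le f(x)-|x|^2\le(1-c_1)f(x),
$$
where $c_1\in(0,1)$ does not depend on $x\in\operatorname{Im}H$. By (2) and induction, $V_k(x)\le(1-c_1)^kf(x)$ on $\operatorname{Im}H$. This contradicts criticality.

Hence $\Delta_\tau\to0$. By uniqueness, $\Delta_\tau$ is a semialgebraic function of $\tau$. Such a function, if it tends to zero at $0$, is bounded near $0$ by a positive power of $\tau$ (Bochnak et al., 1998, Section 2.6). This proves ii).

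For iii), take $\tau$ to be a small multiple of $\varepsilon^{1/c}$. Both $1/(1-\vartheta)$ and the condition number of $P^{(\tau)}$ are $O(1/\tau)$. After $O(\tau^{-1}\log(1/(\tau\eta)))$ steps, the iterate $P$ and $Q=P^{(\tau)}$ satisfy $\beta/\alpha\le1+\eta$. Then $U(P)\le(1+\eta)U_\tau$ and $L(P)\ge L(P^{(\tau)})/(1+\eta)$. It remains to take $\eta$ to be a small multiple of $\varepsilon$. ∎

## 4 Chain Systems and the Logarithmic Scale

### 4.1 Possible Orders of the Least Energy

**Definition 3.** A *chain of length $N$* has coordinates $x^{(0)},\dots,x^{(N)}$ and one input $u^{(i)}$ for each $i$ in a set $\mathcal H\subseteq\{1,\dots,N\}$. Put $y^{(i)}=u^{(i)}$ for $i\in\mathcal H$. For the other $i\le N$, put $y^{(i)}=x^{(i)}$ and $u^{(i)}=0$, and let $y^{(N+1)}=0$. The dynamics are
$$
x^{(i)}_{k+1}=x^{(i)}_k+u^{(i)}_k+\omega_k\,y^{(i+1)}_k,\qquad 0\le i\le N.
$$

A chain has $A=I$, has all coefficients in $\{0,1\}$, and satisfies Assumption 1. The minimization (2) separates over the coordinates. Hence $\Phi^k(I)=\operatorname{diag}(p_0(k),\dots,p_N(k))$, where $p_0\equiv1$, $p_i(0)=1$, and for $i\ge1$,
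$$
\begin{aligned}
p_i(k+1)&=p_i(k)+p_{i-1}(k) &&\text{if } i\notin\mathcal H,\\
\frac1{p_i(k+1)}&=\frac1{p_i(k)}+\frac1{p_{i-1}(k)} &&\text{if } i\in\mathcal H.
\end{aligned} \tag{6}
$$
If $e_N$ is the last coordinate vector, then $V_k(e_N)=p_N(k)$.

For a finitely supported integer sequence $a=(a_0,a_1,\dots)$, define
$$
M_a(k)=\prod_j(\log_{(j)}k)^{a_j},\qquad \operatorname{wt}(a)=\sum_j2^j|a_j|.
$$
Let $\mathbf 1_j$ have ones in positions $0,\dots,j$ and zeros elsewhere. The following lemma is the classical summation rule for this scale (Hardy, 1910), together with a count of weights.

**Lemma 1.** *Let $f>0$ satisfy $f\sim cM_b$ with $c>0$, and put $p(k)=1+\sum_{i<k}f(i)$. Let $j$ be the first index with $b_j\ne-1$. If $b_j\le-2$, then $p$ has a finite positive limit. If $b_j\ge0$, then*
$$
p\sim\frac{c}{a_j}M_a,\qquad\text{where } a=b+\mathbf 1_j\ \text{ and }\ \operatorname{wt}(a)=\operatorname{wt}(b)+1.
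$$

*Proof.* The first case is a convergent Bertrand series. In the second case, the first nonzero entry of $a$ is $a_j>0$. Differentiation gives $M_a(k+1)-M_a(k)\sim a_jM_b(k)$, and the Stolz–Cesàro theorem applies. The weight changes by $2^j-(1+2+\dots+2^{j-1})=1$. ∎

**Theorem 1.** *The following statements hold.*

*i) Every chain of length $N$ is critical, and $V_k(e_N)\sim cM_a(k)$ for some $c>0$ and some integer sequence $a$ with $\operatorname{wt}(a)\le N$.*

*ii) Every finitely supported integer sequence $a$ arises in this way from a chain of length $\operatorname{wt}(a)$.*

*iii) Let $N=2^r$, and let $\mathcal H$ consist of the numbers $N-i$ for which $0\le i<N$ and $i$ has an even binary digit sum. Then*
$$
V_k(e_N)\sim\frac1{\log_{(r)}k}.
$$
*No shorter chain gives this order.*

*Proof.* For i), apply Lemma 1 successively along the chain, working with reciprocals at the indices in $\mathcal H$. Each step raises the weight by one or resets it to zero.

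For ii), suppose that $a\ne0$ has first nonzero entry $a_j$, of sign $\epsilon$. The sequence $b=a-\epsilon\mathbf 1_j$ has weight $\operatorname{wt}(a)-1$. Take a chain for $b$ and append one coordinate, placing it in $\mathcal H$ exactly when $\epsilon=-1$. By Lemma 1, the new chain realizes $a$. Induction on the weight proves ii).

For iii), run this descent from $a_r=-1$, with all other entries zero. Define sign words by
$$
t_0=(1),\qquad t_j=(1,-t_0,-t_1,\dots,-t_{j-1}).
$$
Then $t_{j+1}=(t_j,-t_j)$, so $t_j$ is the Thue–Morse word of length $2^j$. Its $i$th letter, counted from zero, is $1$ exactly when $i$ has an even binary digit sum.

We claim that a leading entry $\epsilon=\pm1$ in position $j$ is cleared in $2^j$ steps, whose signs form the word $\epsilon t_j$. The first step has sign $\epsilon$ and leaves $-\epsilon$ in positions $0,\dots,j-1$. By induction on $j$, these entries are cleared in turn, with words $-\epsilon t_0,\dots,-\epsilon t_{j-1}$. This proves the claim and identifies $\mathcal H$.

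All leading entries in this descent are $\pm1$, so the constant in Lemma 1 remains one. Minimality follows from i). ∎

### 4.2 The Cost of Removing the Regularization

At $\tau=0$, the iterates of (4) started at $I/n$ are $P_k=\Phi^k(I)/\operatorname{Tr}\Phi^k(I)$. Periodicity can prevent their gap from closing. The next theorem shows that, even when it does close, no elementary bound on the speed holds for all systems.

**Theorem 2.** *For every $r\ge1$, there is a critical system with $2^{r+1}+2$ states and coefficients in $\{0,\frac12,1,2\}$ whose unregularized iterates satisfy*
$$
0<U(P_k)-L(P_k)\sim\frac6{\log_{(r)}k}.
$$
*Thus a gap of $\varepsilon$ is first reached after $k$ steps with $\log_{(r)}k\sim6/\varepsilon$, while Proposition 1 gives a polynomial bound with a suitable $\tau>0$.*

*Proof.* Take two copies of the chain of length $N=2^r$ constructed above for $M_a=\log_{(r)}k$. Their last coordinates $\xi,\xi'$ are uncontrolled. Replace the equations of these coordinates by
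$$
\xi_{k+1}=\xi'_k/2,\qquad \xi'_{k+1}=2\xi_k.
$$
In the second copy, also replace the noise term $\omega_k\xi'_k$ by $\omega_k\xi'_k/2$.

The matrix $\Phi^k(I)$ remains diagonal, and its other entries are unchanged. Write its entries at $\xi,\xi'$ as $p(k)$ and $\tilde p(k)/4$, and put $q=p_{N-1}$. Then
$$
p(k+1)=\tilde p(k)+q(k),\qquad \tilde p(k+1)=p(k)+q(k),
$$
with $p(0)=1$ and $\tilde p(0)=4$. Hence $\tilde p(k)-p(k)=3(-1)^k$, both sequences are asymptotic to $\log_{(r)}k$, and $q(k)\to0$. The system is critical.

The one-step ratios of these two entries are always distinct, and they equal $1\pm(3+o(1))/\log_{(r)}k$. By (6) and Lemma 1, all other diagonal entries have one-step ratio $1+O(1/k)$. Since $L(P_k)$ and $U(P_k)$ are the extreme ratios, the assertion follows. ∎

## 5 Towers of Linear Height

Each further logarithm doubles the length of a chain. With matrix blocks, a further logarithm costs only a bounded number of states. We also control the constants uniformly in $r$, which yields a lower bound at a fixed accuracy. Let $\mathcal C=\{0,\pm\frac14,\pm1,\pm2\}$.

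**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $r\ge1$, there are a system (1) and a coordinate vector $x_0$ such that:*

*i) $n\le Cr$, all coefficients lie in $\mathcal C$, $\bar B=0$, and Assumption 1 holds;*

*ii) the system is critical, so $\rho^*=\rho^*_{\rm fb}=1$ and its certified gap closes;*

*iii) $V_k(x_0)\asymp1/\log_{(r)}k$, and*
$$
\operatorname{tow}(r)\le T(x_0,\tfrac12)<\infty.
$$

We first introduce a convenient way to specify systems.

**Definition 4.** A *network* is a finite list of quadratic forms $X^1_k,X^2_k,\dots$, called blocks. They start at identity matrices and evolve by rules
$$
X^i_{k+1}(z)=\min_w\sum_cX^{j(i,c)}_k\big(M_{i,c}(z,w)\big),\qquad j(i,c)\le i,
$$
with constant linear maps $M_{i,c}$. Its *dimension* is the sum of the block sizes. A block is *read* once for each term, in any rule, in which it occurs.

**Lemma 2.** *Consider a network of dimension $n'$, with coefficients in $\mathcal C$, in which every block is read at most $D$ times. Let $X_k$ be the direct sum of its blocks. There is a system (1) with $n=n'D(D+1)/2$, coefficients in $\mathcal C$ and $\bar B=0$, satisfying Assumption 1, such that*
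$$
\Phi^k(I)=\bigoplus_{a=1}^D I_a\otimes X_{\lceil(k-a+1)/D\rceil}.
$$

*Proof.* Collect the arguments of all rules into $z\in\mathbb R^{n'}$ and their minimization variables into $w$. Let the $j$th block of $M_c(z,w)$ be the argument in the $c$th occurrence of $X^j$, or zero if there is none. Then $X_{k+1}=\Psi(X_k)$, where
$$
\Psi(X)(z)=\min_w\sum_{c=1}^DX(M_c(z,w)).
$$
Take states $x^{a,c}\in\mathbb R^{n'}$ for $1\le c\le a\le D$, with dynamics
$$
\begin{aligned}
x_{k+1}^{D,c}&=M_c(x_k^{1,1},u_k),\\
x_{k+1}^{a,1}&=x_k^{a+1,1}+\omega_kx_k^{a+1,a+1} &&(a<D),\\
x_{k+1}^{a,c}&=x_k^{a+1,c} &&(2\le c\le a<D).
\end{aligned}
$$
On matrices $\bigoplus_aI_a\otimes P_a$, the map $\Phi$ acts by
$$
(P_1,\dots,P_D)\mapsto(\Psi(P_D),P_1,\dots,P_{D-1}).
$$
The formula follows by induction. Deleting linearly dependent columns of $B$ leaves $\Phi$ unchanged and ensures Assumption 1. ∎

Fix $r\geq 1$ and put $k_0=2^r+1$. Define clocks by $\ell_0(k)=k+k_0$ and
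$$
\ell_{j+1}(k)=2+\sum_{i<k}\theta_j(i),\qquad \theta_j=\frac1{\mu_j},\qquad \mu_j=\ell_0\ell_1\cdots\ell_j. \tag{7}
$$
Then $\ell_j(k+1)=\ell_j(k)(1+\theta_j(k))$. Since $2^\theta\le1+\theta$ on $[0,1]$, we have
$$
\ell_j(k)\ge2^{\ell_{j+1}(k)-1}. \tag{8}
$$
Since $\theta_j(k)\to0$, induction also gives $\ell_j(k)\sim\log_{(j)}k$. The main task is to generate the product $\mu_{r-1}$ with a small network.

**Proposition 2.** *There is an absolute constant $C_1$ such that, for every $r\ge1$, some network of dimension at most $C_1r$ with coefficients in $\mathcal C$ has the following properties. Every block is read at most $13$ times. All blocks are positive definite, and they and their inverses grow at most polynomially in $k$. One block $\widehat W$, of size two and read twice, satisfies*
$$
2^{-C_1r}\mu_{r-1}(k)\le\widehat W_k(1,0)\le2^{C_1r}\mu_{r-1}(k)\qquad\text{for all }k\ge0.
$$

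The proof is given in Appendix A. Its idea is to store a number $v$ as the slope of the narrow valley of a form $a(y-vx)^2+bx^2$. Minimizing over a shared variable multiplies two slopes. A stored slope $\theta_j$ can also serve as the off-diagonal entry of a Jordan block, which then accumulates the next clock $\ell_{j+1}$.

*Proof of Theorem 3.* Take the network of Proposition 2. Put $b_0(k)=\widehat W_k(1,0)$ and $h=\lceil C_1r\rceil$, so that $4^hb_0\ge\mu_{r-1}$. Append scalar blocks with
$$
b_i(k+1)=4b_{i-1}(k)\quad(1\le i\le h),\qquad q(k+1)=q(k):4b_h(k).
$$
These rules use only the coefficients $0,\pm1,2$. We have $b_h(k)=4^k$ for $k<h$, and $b_h(k)=4^hb_0(k-h)$ afterwards. Therefore
$$
\frac1{q(k)}=1+\sum_{i<k}\frac1{4b_h(i)}\le\frac43+\frac{\ell_r(k)-2}4. \tag{9}
$$
The two-sided bound on $b_0$ likewise gives $1/q(k)\asymp\ell_r(k)$.

Apply Lemma 2 with $D=13$, and let $x_0$ be the coordinate vector of $q$ in $x^{1,1}$. Statements i) and ii) follow, and
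$$
V_k(x_0)=q(\lceil k/13\rceil)\asymp1/\log_{(r)}k.
$$
In particular, the settling time is finite.

Suppose that $V_k(x_0)\le\frac12$. By (9) and the monotonicity of $\ell_r$, we have $\ell_r(k)\ge4=2\operatorname{tow}(1)$. By (8), the inequality $\ell_{j+1}\ge2t$ with $t\ge2$ implies $\ell_j\ge2\cdot2^t$. Descending to $j=0$ gives $k+2^r+1\ge2\operatorname{tow}(r+1)$. Hence $k\ge\operatorname{tow}(r)$. ∎

**Remark.** Halving the matrices in Theorem 3 gives a stabilizable system with $\rho^*=\frac12$. From $x_0$, every control then obeys $\mathbb E|x_k|^2>\frac12(\rho^*)^{2k}$ for all $k<\operatorname{tow}(r)$. Nevertheless, the lower estimate in (3) is false for every positive constant.

## 6 Illustrative Examples

### 6.1 A Five-Dimensional Chain

**Setup.** For $r=2$, Theorem 1 iii) gives $\mathcal H=\{1,4\}$. The system is
$$
\begin{aligned}
x^{(0)}_{k+1}&=x^{(0)}_k+\omega_ku^{(1)}_k, & x^{(1)}_{k+1}&=x^{(1)}_k+u^{(1)}_k+\omega_kx^{(2)}_k,\\
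x^{(2)}_{k+1}&=x^{(2)}_k+\omega_kx^{(3)}_k, & x^{(3)}_{k+1}&=x^{(3)}_k+\omega_ku^{(4)}_k,\\
x^{(4)}_{k+1}&=x^{(4)}_k+u^{(4)}_k.
\end{aligned}
$$

**Results.** Let $H_k$ be the $k$th harmonic number, with $H_0=0$. Solving (6) gives $p_1=1/(k+1)$, $p_2=1+H_k$ and $p_3=1+kH_k$. For $i\ge2$ we have $1/(iH_i)\le\log(H_i/H_{i-1})$. Thus, for $k\ge1$,
$$
\frac1{V_k(e_4)}=1+\sum_{i<k}\frac1{1+iH_i}\le\frac52+\log(1+\log k).
$$
The energy can be made arbitrarily small. Reducing it by a factor of ten, however, takes at least $\exp(e^{7.5}-1)>10^{784}$ steps.

### 6.2 Irrational Exponents in Dimension Two

**Setup.** For $\beta>0$, consider
$$
x^{(1)}_{k+1}=x^{(1)}_k+\beta\omega_ku_k,\qquad x^{(2)}_{k+1}=x^{(2)}_k+u_k+\omega_kx^{(1)}_k.
$$

**Results.** Put $c=\beta^{-2}$. Then $\Phi^k(I)=\operatorname{diag}(p_k,q_k)$, with $p_{k+1}=p_k+q_k$ and $1/q_{k+1}=1/q_k+c/p_k$. The ratio $y_k=p_k/q_k$ satisfies $y_{k+1}=y_k+1+c+c/y_k$, so $y_k=(1+c)k+O(\log k)$. Consequently,
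$$
\max_{|x|=1}V_k(x)=p_k=\prod_{i<k}\Big(1+\frac1{y_i}\Big)\asymp k^{\beta^2/(1+\beta^2)}.
$$
Outside the class of chains, every exponent in $(0,1)$ therefore occurs with two states and one input.

## 7 Conclusion

The positive-definite eigenmatrix behind estimate (3) cannot be replaced by the assumption that the certified gap closes. Under that weaker assumption, the correction to the exponential rate can be any integer monomial in $k$ and its iterated logarithms. At $\rho^*=1$, a finite settling time can be a tower whose height is linear in the dimension.

The classification for chains is exact, but we prove no upper bound on finite settling times for general systems. It remains open whether linear height is the worst case, and whether the correction is always comparable to a logarithmic monomial with real exponents.

## Appendix A. Construction of the Network

In this appendix, $\lesssim$ denotes an inequality between numbers or forms up to an *absolute* constant, independent of $r$, $j$ and $k$. The symbol $\approx$ means that such an inequality holds in both directions.

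### A.1 Auxiliary estimates

Put $g_j=\ell_1\cdots\ell_j$, with $g_0=1$, so that $\mu_j=\ell_0g_j$.

**Lemma A.1.** *For $0\le j\le r$, the following hold at all times.*

*a) $\theta_j\le2^{-j}/\ell_0$, $\theta_j\le1/\ell_j$ and $\ell_j\le\ell_0$. In one step, $\log g_j$ increases by at most $1/\ell_0$, and $\log\mu_j$ by at most $2/\ell_0$.*

*b) $e^{\ell_{j+1}}\le e^3\ell_j$.*

*c) $g_je^{\ell_{j+1}/2}\le3\ell_0$.*

*Proof.* Every clock is at least $2$, starts at most at $k_0$, and increases by at most one per step. Together with $\ell_j(k+1)/\ell_j(k)=1+\theta_j(k)$, this gives a).

For b), sum the inequality $\theta_j\le\log(1+\theta_j)+\theta_j^2$ over time, and use $\sum_k\ell_0(k)^{-2}\le1$.

For c), part a) gives $\ell_i-2\le2^{1-i}(\ell_1-2)$ for $i\ge1$. Since $\ell_i\le2e^{(\ell_i-2)/2}$, it follows that
$$
g_je^{(\ell_{j+1}-2)/2}\le2^je^{\ell_1-2}.
$$
Comparison with an integral gives $e^{\ell_1-2}\le\ell_0/(k_0-1)=2^{-r}\ell_0$. ∎

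For $a,b>0$, define
$$
F[a,v,b](x,y)=a(y-vx)^2+bx^2.
$$
Let $J$ be the shift $J(z_1,z_2,z_3)=(z_2,z_3,0)$, and set
$$
E_s(z)=|e^{sJ}z|^2,\qquad R_s(x,y)=E_s(x,-y,0)=(x-sy)^2+y^2.
$$

**Lemma A.2.** *The following estimates hold.*

*a) If $a(v-v')^2\lesssim b$, then $F[a,v,b]\approx F[a,v',b]$.*

*b) If $b'\lesssim a$ and $v'\ne0$, then*
$$
\min_w\{F[a,v,b](x,w)+F[a',v',b'](w,y)\}\approx F\big[a':(a/v'^2),\ vv',\ b+b'v^2\big](x,y).
$$

*c) For $s\ge1$, we have $R_s\approx F[s^2,1/s,s^{-2}]$ and $E_s(0,y,-2x)\approx F[s^2,s,s^2](x,y)$.*

*d) For $s,s'\ge0$, we have $d_T(R_s,R_{s'})\le2\log(1+|s-s'|)$ and $d_T(E_s,I)\le4\log(1+s)$.*

*Proof.* Part a) follows from $(\xi+\eta)^2\le2\xi^2+2\eta^2$. Under the hypothesis of b), the same inequality gives
$$
a(w-vx)^2+b'w^2\approx a(w-vx)^2+b'v^2x^2.
$$
After this replacement, the minimum equals the stated form exactly.

For c), use $y=x/s+(y-x/s)$ in $R_s$, and use $y-2sx=(y-sx)-sx$ in
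$$
E_s(0,y,-2x)=s^2(y-sx)^2+(y-2sx)^2+4x^2.
$$
For d), a two-dimensional shear with parameter $h$ has norm at most $1+|h|$, and $\|e^{\pm sJ}\|\le(1+s)^2$. ∎

### A.2 Proof of Proposition 2

**Step 1: Rules and targets.** We assign to each block a sequence of positive-definite forms, called its target. For $0\le j\le r$, there are blocks $\Theta_j$ and $\Gamma_j$ of size two, with respective targets
$$
F[\mu_j\ell_j,\ \theta_j,\ (\mu_j\ell_j)^{-1}]\qquad\text{and}\qquad F[\ell_j^2,\ g_j,\ g_j^2]. \tag{10}
$$
An arrow will denote the update from time $k$ to time $k+1$. The first two rules are
$$
\Theta_0(x,y)\leftarrow\Theta_0(x-y,y),\qquad \Gamma_0(x,y)\leftarrow\Theta_0(0,y-x)+\Theta_0(x,0).
$$

At each level $j=0,\dots,r-1$, abbreviate
$$
\ell=\ell_j,\quad s=\ell_{j+1},\quad g=g_j,\quad\mu=\mu_j,\quad\theta=\theta_j.
$$
For $\alpha\in\{-\frac12,0,\frac12\}$, put $G_\alpha=J+\frac\alpha2I$. Add three blocks $X^\alpha$ of size three and five blocks of size two, with rules
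$$
\begin{aligned}
X^\alpha(z)&\leftarrow\min_{w\in\mathbb R^3}\Big\{X^\alpha(z+G_\alpha w)+\sum_{i=1}^3\Theta_j(z_i,w_i)\Big\},\\
Z(z)&\leftarrow\min_{w\in\mathbb R^2}\Big\{X^{1/2}(w_1,-w_2,0)+\sum_{i=1}^2\Gamma_j(z_i,w_i)\Big\},\\
W(z)&\leftarrow\min_{w\in\mathbb R^2}\big\{W(w)+X^{-1/2}(w_1,-w_2,0)+Z(z-w)\big\},\\
\widehat W(z)&\leftarrow\widehat W(z)+W(z),\\
\Theta_{j+1}(x,y)&\leftarrow\min_{w\in\mathbb R}\big\{\Theta_j(x,w)+\widehat W(w,y)\big\},\\
\Gamma_{j+1}(x,y)&\leftarrow\min_{w\in\mathbb R}\big\{\Gamma_j(x,w)+X^0(0,y,-2w)\big\}.
\end{aligned}
$$
The blocks $X^\alpha,Z,W,\widehat W$ are new at each level. Their targets are as follows.

| Block | $X^\alpha$ | $Z$ | $W$ | $\widehat W$ |
|---|---|---|---|---|
| Target | $e^{\alpha s}E_s$ | $g^2e^{s/2}R_s$ | $gR_s$ | $\mu R_s$ |

The network has dimension $19r+4$ and coefficients in $\mathcal C$. The block read most often is $\Theta_0$, which is read $13$ times. Each $\widehat W$ is read twice.

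Every rule is order-preserving and jointly homogeneous in the blocks that it reads. It therefore has the following property.

> (NE) If each block read by a rule changes by at most $t$ in Thompson's distance, then so does the result.

Consider a block started at its target, with all *other* blocks in its rule replaced by their targets. We say that it *tracks* if it then stays $\approx$ its target at all times. Steps 2–5 show that every block tracks.

**Step 2: The blocks $\Theta_j$, $\Gamma_j$ and $Z$.** The rule for $\Theta_0$ maps $R_t$ to $R_{t+1}$. Hence $\Theta_0$ tracks, by Lemma A.2 c) and (NE).

The remaining blocks of this step do not read themselves. Their targets at times $k$ and $k+1$ are comparable. For $Z$, this follows from Lemmas A.1 a) and A.2 d). For the forms in (10), the two weights change by bounded factors, and the slopes change by at most $2/(\mu_j\ell_0)$ and $2g_j/\ell_0$, respectively. Since $\ell_j\le\ell_0$, Lemma A.2 a) applies. It thus suffices to compare the result of each rule with its target at time $k$.

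For $\Gamma_0$, the result is $\ell_0^2(y-x)^2+(1+\ell_0^{-2})x^2$, as required.

For $Z$, put $Q=e^{s/2}R_s$. Lemmas A.1 b) and A.2 d) give $I\lesssim Q\lesssim\ell^2I$. The result is therefore
$$
g^2\big((Q:\ell^2I)+I\big)\approx g^2Q.
$$

For $\Theta_{j+1}$, use $\mu R_s\approx F[\mu s^2,1/s,\mu/s^2]$. Since $\mu/s^2\le\mu\ell$, Lemma A.2 b) shows that the result is comparable to
$$
F\Big[\mu s^2:\mu\ell s^2,\ \frac1{\mu s},\ \frac1{\mu\ell}+\frac1{\mu s^2}\Big]\approx F\Big[\mu s^2,\frac1{\mu s},\frac1{\mu s^2}\Big].
$$
Here we used $s^2\lesssim\ell$, which follows from Lemma A.1 b). The last form is the target, because $\mu_{j+1}=\mu s$.

For $\Gamma_{j+1}$, Lemma A.2 b) and c) similarly give
$$
F\big[s^2:(\ell^2/s^2),\ gs,\ g^2+g^2s^2\big]\approx F[s^2,gs,g^2s^2].
$$
This is the target, because $g_{j+1}=gs$.

**Step 3: The blocks $X^\alpha$.** Write $G=G_\alpha$ and $\lambda=\mu\ell$. The target is $Q_k(z)=|e^{s(k)G}z|^2$. By Lemmas A.1 b) and A.2 d),
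$$
\kappa^{-1}I\preceq Q_k\preceq\kappa I,\qquad\text{where }\kappa=e^{s/2}(1+s)^4\lesssim\ell^{3/4}.
$$
Substitute $w=\theta z+v$ and put $y=(I+\theta G)z$. Applied to $Q_k$, the rule gives
$$
\widetilde Q(z)=\min_v\{Q_k(y+Gv)+\lambda|v|^2\}+|z|^2/\lambda.
$$
We have $\|G\|\le\frac54$ and $\theta\le\frac13$. Hence $Q_k(Gv)\le2\kappa|v|^2$ and $|z|^2\le3|y|^2\le3\kappa Q_k(y)$. Using the first inequality for a lower bound, and $v=0$ for an upper bound, we obtain
$$
\frac{Q_k(y)}{1+2\kappa/\lambda}\le\widetilde Q(z)\le\Big(1+\frac{3\kappa}\lambda\Big)Q_k(y).
$$

Since $s(k+1)=s(k)+\theta$, we can write
$$
Q_k(y)=\big|(I+\theta G)e^{-\theta G}\,e^{s(k+1)G}z\big|^2.
$$
The power series gives $\|(I+\theta G)e^{-\theta G}-I\|\le2\theta^2\le\frac29$. Therefore
$$
d_T(\widetilde Q,Q_{k+1})\lesssim\theta^2+\kappa/\lambda\lesssim\theta\ell^{-1/4}.
$$
By (NE), these errors accumulate at most additively over time. As $\ell(k+1)\le2\ell(k)$, their total is bounded by a constant multiple of
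$$
\sum_k\frac{\ell(k+1)-\ell(k)}{\ell(k)^{5/4}}\lesssim\int_2^\infty t^{-5/4}\,dt\lesssim1.
$$
Thus $X^\alpha$ tracks.

**Step 4: The block $W$.** Now put $Q_k=gR_s$ and $\delta=e^{-s/2}/g\le1$. The rule becomes
$$
W\leftarrow(W+\delta Q_k):(Q_k/\delta).
$$
It maps $tQ_k$ to $\phi(t)Q_k$, where
$$
\phi(t)=\frac{t+\delta}{1+\delta(t+\delta)}.
$$
Lemmas A.1 a), c) and A.2 d) give
$$
d_T(Q_k,Q_{k+1})\le3/\ell_0\le9\delta. \tag{11}
$$
Let $\Lambda=e^{11}$. By convexity, $1+\delta\Lambda\ge e^{11\delta}$. Hence
$$
\phi(\Lambda)\le\Lambda\frac{1+\delta}{1+\delta\Lambda}\le\Lambda e^{-9\delta},\qquad
\phi(\Lambda^{-1})\ge\Lambda^{-1}\frac{1+\delta\Lambda}{1+2\delta}\ge\Lambda^{-1}e^{9\delta}.
$$
By (11) and order preservation, the inequalities $\Lambda^{-1}Q_k\preceq W_k\preceq\Lambda Q_k$ pass from $k$ to $k+1$. Thus $W$ tracks.

**Step 5: The block $\widehat W$.** Keep $Q_k=gR_s$ and put $t=\ell_0(k)$. The target is $tQ_k$, and the rule gives
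$$
\widehat W_k=k_0Q_0+\sum_{i<k}Q_i=\sum_{h=0}^{t-1}Q_{i(h)},\qquad i(h)=\max(h-k_0,0).
$$
Note that $\ell_0(i(h))=\max(h,k_0)\ge(h+1)/2$. For $i\le k$, we have
$$
\sum_{i\le i'<k}\frac1{\ell_0(i')}\le2\log\frac t{\ell_0(i)}. \tag{12}
$$
At least $t/3$ of the terms have $h\ge t/2$. By (11) and (12), each of these is $\approx Q_k$. Hence $tQ_k\lesssim\widehat W_k$.

For the reverse inequality, $g$ is nondecreasing, and (12) bounds $s(k)-s(i)$. Lemma A.2 d) then gives
$$
\widehat W_k\preceq\sum_{h=0}^{t-1}\Big(1+2\log\frac{2t}{h+1}\Big)^2Q_k\lesssim tQ_k.
$$
Thus $\widehat W$ tracks.

**Step 6: Accumulation of errors.** By Steps 2–5, every block tracks within a Thompson distance $c_0$, where $c_0$ is absolute. First start the whole network at its targets. Suppose that the first $i-1$ blocks stay within $(i-1)c_0$ of their targets. By (NE) and induction on time, block $i$ stays within $(i-1)c_0$ of the sequence obtained by feeding its rule those targets. It therefore stays within $ic_0$ of its own target. There are $8r+2$ blocks, so all errors are $O(r)$, uniformly in time.

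At time zero, $\ell_0=2^r+1$ and all other clocks equal $2$. Every initial target is thus at distance $O(r)$ from the identity. By (NE), starting from identity matrices adds only $O(r)$ to all errors.

Consequently, every block stays within a factor $2^{O(r)}$ of its target. For fixed $r$, all targets and their inverses grow at most polynomially in $k$. At level $r-1$, the target of $\widehat W$ takes the value $\mu_{r-1}R_s(1,0)=\mu_{r-1}$ at $(1,0)$. This proves Proposition 2. ∎
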